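# Policy learning under arbitrary overlap: Balanced pessimism and a minimax theorem for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, how well a policy can be learned from a given offline design. Existing model-free optimality results for pessimism concern a least favorable design with a prescribed overlap constant. We treat every non-adaptive design, every policy class, and every convex symmetric reward model, including the model that assumes only boundedness. No overlap is required.

With $T$ observations, the minimax suboptimality is within a factor $O(\log T)$ of a convex program over weights, and pessimism with these weights attains the bound. The factor does not depend on the class, the model or the design. We also show that weighting reproduces any valid system of lower confidence bounds, policy by policy, at a logarithmic cost. An entropy formula makes the minimax rate explicit. Finally, weighting can lose a factor $\log T/\log\log T$ against nonlinear methods, even with i.i.d. data and no reward model. The main tool is an iteration of posterior means, started from a prior that is dominated by the sampling noise.

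## 1 Introduction

Offline policy learning selects a decision rule from a class $\Pi$ using past contexts, actions and rewards (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Jin, Ren, Yang and Wang (2022) asked for the fundamental limit of this problem when some actions are rarely logged. Their algorithm maximizes lower confidence bounds built on inverse propensity weights. If the optimal actions have propensity at least $C_*$, its suboptimality is $\sqrt{\text{N-dim}(\Pi)/(C_*T)}$ up to logarithms, where N-dim is the Natarajan dimension. They also construct a design on which no learner does better.

An analyst, however, has one particular design and one particular class, and may know something about the rewards. Three questions remain for that analyst.

- What is the smallest achievable suboptimality?
- Does pessimism with a weighting estimator attain it?
- How narrow can the confidence bounds be for each policy?

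For evaluating a single policy there is a classical answer. Donoho (1994) showed that an affine estimator is minimax up to a constant over any convex Gaussian model. Extending this to a class by a union bound loses a factor $\sqrt{\log|\Pi|}$, which is polynomial in $T$ for rich classes.

### 1.1 Balanced pessimism

We choose the weights of all policies jointly, trading their worst-case bias against their joint fluctuation. We then maximize the weighted estimate minus its bias bound. We call this *balanced pessimism*. Without a reward model, it draws on the randomization of actions. With a model, it can also extrapolate to actions that were never taken.

| | Lower bound holds for | Policy class | Reward model | Gap |
|---|---|---|---|---|
| Jin et al. (2022) | a least favorable design | finite N-dim | none | logarithmic |
| Donoho (1994) | every fixed design | one policy | convex | constant |
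| The same with a union bound | every fixed design | finite | convex symmetric | $\sqrt{\log\lvert\Pi\rvert}$ |
| **This paper** | every non-adaptive design | any | convex symmetric, or none | $\log T$ |

*Table 1. Scope of optimality results.*

### 1.2 Preview of contributions

1. Balanced pessimism is minimax optimal within $O(\log T)$ for every design, class and model in our setting (Theorem 4.1). The proof also gives a near-optimal estimator of a Gaussian mean over any symmetric convex body, in any norm (Corollary 4.2).
2. If any method gives valid lower confidence bounds of widths $r(\pi)$, weighting gives widths that are only logarithmically larger (Theorem 4.3).
3. The logarithm is necessary up to $\log\log T$ (Theorem 4.4).
4. The minimax suboptimality is determined by covering numbers of $\Pi$ in design-dependent metrics. The formula holds up to logarithms in general, and up to constants when one scale dominates (Theorem 5.1).

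## 2 Background

### 2.1 Data collecting process

The context space is arbitrary and the action set is finite. We observe independent records $\mathcal D=\{(Z_t,Y_t)\}_{t\le T}$. The pair $Z_t=(X_t,A_t)$ has a known law $\rho_t$. Rewards are scaled so that $Y_t\in[-1,1]$, and $\mathbb E[Y_t\mid Z_t]=\mu(Z_t)$. Put

$$\rho=\sum_{t}\rho_t,\qquad \langle f,g\rangle=\int fg\,d\rho,\qquad \|f\|^2=\langle f,f\rangle .$$

Policies are evaluated under a known context law $P$. This covers three standard settings, where $e_t$ denotes the logging policy.

- **Population:** $\rho_t=P\otimes e_t$.
- **Conditional on contexts:** $\rho_t=\delta_{x_t}\otimes e_t$ and $P$ is the empirical law of the contexts. The population law need not be known.
- **Conditional on contexts and actions:** $\rho_t=\delta_{(x_t,a_t)}$. The propensities need not be known.

**Assumption 2.1.** The mean reward lies in a known set $\mathcal M$ of $[-1,1]$-valued functions. This set is convex, satisfies $\mathcal M=-\mathcal M$, and is closed in $\mathbb H=L_2(\rho+P\otimes\text{counting measure})$.

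The *model-free* case takes all such functions. Other examples are bounded linear models and closed Hölder, RKHS, $\ell_1$ and total variation balls.

### 2.2 Policy learning and the performance metric

The value $Q_\pi(\mu)=\mathbb E_{X\sim P}\,\mu(X,\pi(X))$ is linear in $\mu$. Policies may be randomized. A learner outputs $\hat\pi\in\Pi$, possibly at random. The minimax suboptimality is

$$\mathcal L^*=\inf_{\hat\pi}\ \sup\ \mathbb E\Big[\max_{\pi\in\Pi}Q_\pi(\mu)-Q_{\hat\pi}(\mu)\Big].$$

The supremum is over *instances*, meaning reward distributions with mean in $\mathcal M$. The design and $\Pi$ stay fixed.

We fix a baseline $\pi_0\in\Pi$ and write $D_\pi=Q_\pi-Q_{\pi_0}$. We take $\Pi$ finite until Remark 5.2. The letters $c$ and $C$ denote absolute positive constants.

### 2.3 Policy class complexity

Let $m=\lceil\log_2T\rceil$. For $0\le j\le m$ define the pseudometric

$$d_j(\pi,\pi')=\sup\{Q_\pi(\mu)-Q_{\pi'}(\mu):\ \mu\in\mathcal M,\ \|\mu\|^2\le2^j\}.$$

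This is Donoho's modulus of continuity for the contrast between two policies. Let $\varepsilon_0$ be the $d_0$-diameter of $\Pi$. For $j\ge1$, let $\varepsilon_j$ be the least radius at which $\Pi$ can be covered by $2^{2^j}$ balls of $d_j$ centered in $\Pi$.

### 2.4 Related work

*Pessimism.* Gabbianelli, Neu and Papini (2024) refine the overlap term of Jin et al. (2022) by smoothing the weights. Liu et al. (2026) study weight clipping, and Wan, Li and Wu (2026) treat general risk functionals. For linear models, see Jin, Yang and Wang (2021) and Li, Ma and Srebro (2022). The lower bounds in this line hold over families of problems with prescribed coverage.

*Minimax linear estimation.* Weights that trade worst-case bias against variance are due to Donoho (1994) and his predecessors. Armstrong and Kolesár (2021) apply them to treatment effects, and Kallus (2018) to policy learning. Yata (2021) solves the choice between two policies in convex symmetric Gaussian models. Juditsky and Nemirovski (2020) prove near-optimality of polyhedral estimators for particular families of sets and norms. Our contribution is the converse for arbitrary classes and models.

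*General complexity measures.* Entropy determines minimax rates when the loss matches the information metric (Yang and Barron, 1999; Neykov, 2023). For losses defined by test functions or decisions, the characterizations of Hu, Peale and Reingold (2022) and Chen et al. (2024) leave polynomial gaps. A recent preprint, arXiv:2612.44285, announces sharp characterizations for offline bandits. We have not been able to compare its statements with ours, and we use nothing from it.

*Techniques.* Representing an expected supremum by a coupling goes back to Fernique. Our use of mutual information follows Russo and Zou (2016). Repeating a Bayesian step logarithmically many times resembles the proof of the spread lemma by Mossel et al. (2022).

## 3 Balanced pessimistic policy learning

### 3.1 What makes a matching lower bound difficult?

Suppose no weights have both small bias and small fluctuation. Convex duality then gives a prior on $\mu$ under which some policy has a large advantage, while every linear statistic of $\mu$ is dominated by noise.

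This prior need not be hard, because nonlinear statistics may reveal a good policy. Theorem 4.4 shows that this really happens.

We therefore replace $\mu$ by its posterior mean and repeat with fresh data. Convexity keeps each new prior inside $\mathcal M$. Each step lowers the expected optimal value by at most $\mathcal L^*$, and divides $\mathbb E\|\mu\|^2$ by at least three. After about $\log T$ steps almost no signal remains. The initial advantage was therefore $O(\mathcal L^*\log T)$.

### 3.2 Construction of the estimator and the regularizer

For a linear functional $\ell$ and a weight function $w\in L_2(\rho)$, define

$$B(\ell,w)=\sup_{\mu\in\mathcal M}|\ell(\mu)-\langle w,\mu\rangle|,\qquad \xi(w)=\sum_t\sigma_tw(Z_t),$$

where the $\sigma_t$ are independent random signs. Thus $B(\ell,w)$ is the worst-case bias of $\sum_tw(Z_t)Y_t$ as an estimator of $\ell(\mu)$. The weights are chosen by the convex program

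$$\mathsf W=\inf_{(w_\pi)}\Big\{\max_\pi B(D_\pi,w_\pi)+\mathbb E\max_\pi\xi(w_\pi)\Big\}.\tag{1}$$

The learner is

$$\hat\pi\in\arg\max_{\pi\in\Pi}\Big\{\sum_tw_\pi(Z_t)Y_t-B(D_\pi,w_\pi)\Big\}.\tag{2}$$

**Proposition 3.1.** For any weights, any instance and any $\pi\in\Pi$, the learner (2) satisfies

$$Q_\pi(\mu)-\mathbb E\,Q_{\hat\pi}(\mu)\le2B(D_\pi,w_\pi)+2\,\mathbb E\max_{\pi'}\xi(w_{\pi'}).$$

*Proof.* Let $N_\pi=\sum_tw_\pi(Z_t)Y_t-\langle w_\pi,\mu\rangle$. The objective in (2) lies between $D_\pi(\mu)+N_\pi-2B(D_\pi,w_\pi)$ and $D_\pi(\mu)+N_\pi$. Hence

$$D_{\hat\pi}(\mu)+\max_{\pi'}N_{\pi'}\ge D_\pi(\mu)+N_\pi-2B(D_\pi,w_\pi).$$

Take expectations and apply Lemma E.1. ∎

## 4 Learning from an arbitrary design

### 4.1 Balanced pessimism is minimax optimal

The following theorem is our main result. Its proof is in Appendix B.1.

**Theorem 4.1.** For every design, every policy class and every model satisfying Assumption 2.1,

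$$\mathcal L^*\le2\mathsf W\le10\,(\log T+18)\,\mathcal L^*.$$

So the learner (2), with near-minimizing weights, is within $O(\log T)$ of the best learner tailored to the same problem. The same weights estimate all contrasts $D_\pi$ simultaneously, after subtracting $w_{\pi_0}$, with expected maximal error $O(\mathsf W)$. Choosing one good policy is therefore as hard as comparing all policies, up to this factor.

The argument also applies outside policy learning.

**Corollary 4.2.** Let $y=A\theta+g$ with $g\sim N(0,I_n)$, where $\theta$ lies in a compact convex symmetric set $\Theta\subset\mathbb R^p$. Let the loss be any norm of $\hat\theta-\theta$. There are finitely many vectors $w_i$ such that the polyhedral estimator

$$\hat\theta\in\arg\min_{\theta'\in\Theta}\max_i|w_i^\top(y-A\theta')|$$

has worst-case risk at most $C\log(en)$ times the minimax risk.

### 4.2 Weighting attains every valid regularizer

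The oracle property of pessimism comes from confidence widths that vary with the policy. The next result, proved in Appendix B.2, preserves that variation.

**Theorem 4.3.** Let $\delta\in(0,1/2)$ and $r:\Pi\to[0,\infty)$. Suppose that some statistics $L(\pi)\in[-1,1]$ satisfy, in every instance,

$$\mathbb P\big(L(\pi)\le Q_\pi(\mu)\ \ \forall\pi\big)\ge1-\delta^2,\qquad \mathbb E[Q_\pi(\mu)-L(\pi)]\le r(\pi)\ \ \forall\pi.$$

Then there are weights such that $\hat Q(\pi)=\sum_tw_\pi(Z_t)Y_t$ satisfies, in every instance and with probability at least $1-\delta$,

$$|\hat Q(\pi)-Q_\pi(\mu)|\le R(\pi):=C\log(T/\delta)\,\big(r(\pi)+\delta\big)\qquad\forall\pi\in\Pi.$$

On this event, the maximizer of $\hat Q-R$ loses at most $2R(\pi)$ against every $\pi$, by the argument of Jin et al. (2022). The bounds $L$ are unrestricted. They may come from doubly robust estimation, regression confidence sets or any other method.

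### 4.3 The logarithm is necessary

**Theorem 4.4.** For every sufficiently large $T$ there is a model-free problem, with i.i.d. records and three actions, such that

$$\mathsf W\ge\frac12\qquad\text{and}\qquad\mathcal L^*\le C\,\frac{\log\log T}{\log T}.$$

In this problem every estimator $\hat Q(\pi)=\sum_tw_\pi(Z_t)Y_t$ has worst-case error $\mathbb E\max_\pi|\hat Q(\pi)-Q_\pi(\mu)|\ge1/4$. A nonlinear estimator achieves $C\log\log T/\log T$.

The proof is in Appendix D. It uses quadratic statistics in well-sampled strata to find the few policies worth evaluating in poorly sampled strata.

## 5 An entropy formula for the minimax suboptimality

We now express $\mathcal L^*$ through the radii of Section 2.3. The proof is in Appendix C.

**Theorem 5.1.** Under Assumption 2.1,

$$c\max_{0\le j\le m}\frac{\varepsilon_j}{j+1}\ \le\ \mathcal L^*\ \le\ 2\mathsf W\ \le\ 28\sum_{j=0}^m\varepsilon_j.$$

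Suppose further that for some $j$ and some $A,\alpha>0$ we have $\varepsilon_l\le A2^{-\alpha|l-j|}\varepsilon_j$ for all $l$. Then $\mathcal L^*\asymp\mathsf W\asymp\varepsilon_j$, with constants depending only on $A$ and $\alpha$.

The metrics are explicit in both main branches of the pessimism literature.

*No reward model.* Let $\rho_t=P\otimes e_t$ and $\bar e=T^{-1}\sum_te_t$. For deterministic policies, let $g(x)$ be the smaller of $\bar e(x,\pi(x))$ and $\bar e(x,\pi'(x))$. Then

$$d_j(\pi,\pi')\asymp\inf_{\tau>0}\Big\{\frac{2^j}{T\tau}+\mathbb E_P\Big[\mathbf 1\{\pi(X)\ne\pi'(X)\}\min\Big(1,\frac{\tau}{g(X)}\Big)\Big]\Big\}.$$

To see this, dualize the constraint $\|\mu\|^2\le2^j$ with multiplier $1/(T\tau)$, and use $\max_{|u|\le1}(u-su^2)\asymp\min(1,1/s)$. Overlap thus matters only where policies disagree, and the right clipping level $\tau$ varies with the pair and the scale.

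*Linear and kernel models.* Let $\mu=\theta^\top\phi$ with $\|\theta\|_2,\|\phi\|_2\le1$. Put $\Sigma=\int\phi\phi^\top d\rho$ and $\phi_\pi=\mathbb E_P\,\phi(X,\pi(X))$. Replacing the two quadratic constraints by their sum gives, within a factor $\sqrt2$,

$$d_j(\pi,\pi')\asymp\big\|(I+2^{-j}\Sigma)^{-1/2}(\phi_\pi-\phi_{\pi'})\big\|_2 .$$

**Remark 5.2.** Theorems 4.1 and 5.1 hold for infinite $\Pi$ with other absolute constants. In that case (1) ranges over families with finitely many distinct weights, and the learner runs on a finite net. See Appendix C.

## Discussion

**Adaptive data.** Suppose contexts are i.i.d. and an adaptive logger satisfies $e_t\ge g_t$ for fixed functions $g_t$. Keeping record $t$ with probability $g_t/e_t$ produces independent records, so our upper bounds apply with $g_t$ in place of $e_t$. We do not prove a matching lower bound for a given adaptive logger.

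**Other models and learners.** The proofs use convexity, symmetry and the requirement $\hat\pi\in\Pi$. They do not cover monotonicity constraints, exact sparsity, or learners that may leave $\Pi$.

**Computation.** Program (1) has one weight function for each policy. We make no claim of efficiency when $\Pi$ is available only through an optimization oracle.

## Appendix A. Noise-like priors

Call a random linear functional $\zeta$ *tame* if

$$\mathbb E\,e^{\zeta(f)}\le e^{\|f\|^2}\qquad\text{whenever }|f|\le1.$$

The process $\xi$ is tame because $\cosh u\le1+u^2$ on $[-1,1]$. So is the centered Gaussian process $G$ with covariance $\langle\cdot,\cdot\rangle$.

A random $\mu$ is *noise-like* if it takes values in the convex hull of finitely many elements of $\mathcal M$ and $f\mapsto4\langle f,\mu\rangle$ is tame. We write $\mathbb P_\mu$ for the law of $\mathcal D$ when the rewards are $\pm1$ with mean $\mu$.

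**Lemma A.1 (Duality).** Take finitely many continuous linear functionals $\ell_i$ on $\mathbb H$ and numbers $b_i$. For $\zeta\in\{\xi,G\}$ put

$$\Psi=\inf_{(w_i)}\mathbb E\max_i\big\{\tfrac14\zeta(w_i)+B(\ell_i,w_i)-b_i\big\}.$$

Then some noise-like $\mu$ satisfies $\Psi\le\mathbb E\max_i\{\ell_i(\mu)-b_i\}$.

*Proof.* Let $\Omega$ be the probability space of $\zeta$. Let $\mathcal K$ consist of the tuples $(\kappa_i,\nu_i)_i$ with

$$\kappa_i\in L_2(\Omega),\qquad\kappa_i\ge0,\qquad\textstyle\sum_i\kappa_i=1,\qquad\nu_i\in(\mathbb E\kappa_i)\,\mathcal M.$$

This is a bounded closed convex subset of a Hilbert space, so it is weakly compact. Define

$$F(w;\kappa,\nu)=\sum_i\Big\{\tfrac14\mathbb E[\kappa_i\zeta(w_i)]-\langle w_i,\nu_i\rangle+\ell_i(\nu_i)-b_i\mathbb E\kappa_i\Big\}.$$

Since $\mathbb E\zeta(w)^2=\|w\|^2$, the function $F$ is affine and continuous in $w$, and affine and weakly continuous in $(\kappa,\nu)$. Maximizing over $\nu$, using symmetry of $\mathcal M$, and then over $\kappa$ gives the objective that defines $\Psi$.

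By Sion's theorem, some $(\kappa,\nu)\in\mathcal K$ has $\inf_wF=\Psi$. As $\Psi\ge\max_i(-b_i)>-\infty$, the part of $F$ that is linear in $w$ must vanish.

Draw an index $J$ with $\mathbb P(J=i\mid\Omega)=\kappa_i$. On $\{J=i\}$ set $\mu=\nu_i/\mathbb E\kappa_i$. Then $\Psi=\mathbb E[\ell_J(\mu)-b_J]$ and

$$4\langle f,\mu\rangle=\mathbb E[\zeta(f)\mid J]\qquad\text{for all }f\in L_2(\rho).\tag{3}$$

By Jensen's inequality, $\mu$ is noise-like. ∎

**Lemma A.2 (Contraction).** Let $\mu$ be noise-like, draw $\mathcal D\sim\mathbb P_\mu$, and put $\mu^+=\mathbb E[\mu\mid\mathcal D]$. Then $\mu^+$ is noise-like and

$$\mathbb E\|\mu^+\|^2\le\tfrac13\,\mathbb E\|\mu\|^2 .$$

*Proof.* The first claim follows from convexity and Jensen's inequality.

For the second, fix $\mathcal D$ and put $f=\mu^+$, so that $|f|\le1$. Apply the Donsker–Varadhan inequality to $4\langle f,\cdot\rangle$ and use tameness under the prior:

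$$4\|f\|^2=\mathbb E[4\langle f,\mu\rangle\mid\mathcal D]\le\mathrm{KL}(\text{posterior}\,\|\,\text{prior})+\|f\|^2 .$$

Averaging over $\mathcal D$ gives $3\,\mathbb E\|\mu^+\|^2\le I(\mu;\mathcal D)\le\mathbb E\,\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)$. A sign with mean $u$ has divergence at most $u^2$ from a fair sign. Hence $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)\le\|\mu\|^2$. ∎

Starting from a noise-like $\mu^{(0)}$, define $\mu^{(s+1)}=(\mu^{(s)})^+$ with fresh data at each step. Then

$$\mathbb E\|\mu^{(s)}\|^2\le3^{-s}\,\mathbb E\|\mu^{(0)}\|^2\le3^{-s}T.\tag{4}$$

**Lemma A.3 (Two points).** If $\mu\in\mathcal M$ and $\|\mu\|\le1$, then $\mathrm{TV}(\mathbb P_{\mu/2},\mathbb P_{-\mu/2})\le2/3$. Consequently $\varepsilon_0\le12\mathcal L^*$.

*Proof.* The Hellinger affinity is

$$\prod_t\mathbb E\sqrt{1-\mu(Z_t)^2/4}\ \ge\ 1-\|\mu\|^2/4\ \ge\ 3/4.$$

So the total variation is at most $\sqrt{1-9/16}<2/3$.

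For any policy, its suboptimalities under $\mu/2$ and $-\mu/2$ add up to $\frac12(\max_\pi Q_\pi(\mu)-\min_\pi Q_\pi(\mu))$. The two data laws share mass at least $1/3$. Therefore $2\mathcal L^*$ is at least one third of this sum. Now take the supremum over $\mu$. ∎

## Appendix B. Proofs of the optimality results

### B.1 Proof of Theorem 4.1 and Corollary 4.2

Proposition 3.1 gives $\mathcal L^*\le2\mathsf W$. For the converse, put $h(\mu)=\max_\pi D_\pi(\mu)$.

*Step I: From weights to a prior.* Apply Lemma A.1 with $\ell_\pi=D_\pi$, $b=0$ and $\zeta=\xi$. Suppose some weights have objective value $\Psi'$ there. Since $\xi$ is centered, each bias is at most $\Psi'$. Since biases are nonnegative, $\mathbb E\max_\pi\xi(w_\pi)\le4\Psi'$. Hence

$$\mathsf W\le5\Psi\le5\,\mathbb Eh(\mu^{(0)})$$

for some noise-like $\mu^{(0)}$.

*Step II: The cost of one step.* Under a prior, every learner satisfies $\mathbb ED_{\hat\pi}(\mu)=\mathbb ED_{\hat\pi}(\mu^+)\le\mathbb Eh(\mu^+)$. Its worst-case suboptimality is at least its average under the prior. Thus

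$$\mathbb Eh(\mu^{(s)})-\mathbb Eh(\mu^{(s+1)})\le\mathcal L^*.\tag{5}$$

*Step III: The remaining signal.* Let $n=\lceil\log_3T\rceil$, so that $\mathbb E\|\mu^{(n)}\|^2\le1$ by (4). Rescaling $\mu$ within $\mathcal M$ gives $h(\mu)\le\varepsilon_0\max(1,\|\mu\|)$. By Lemma A.3,

$$\mathbb Eh(\mu^{(n)})\le\sqrt2\,\varepsilon_0\le17\mathcal L^*.$$

Summing (5) yields $\mathsf W\le5(n+17)\mathcal L^*$, and $n\le\log T+1$. ∎

*Proof of Corollary 4.2.* Up to a factor two, the norm equals $\max_{v\in V}v^\top\theta$ for a finite symmetric set $V$ containing $0$. Treat $V$ as the policy class, with baseline $0$. Maximizing $v^\top\hat\theta$ shows that its minimax suboptimality is at most twice the minimax estimation risk.

Repeat the proof above with $w^\top A\theta$ in place of $\langle w,\mu\rangle$ and $w^\top g$ in place of $\xi(w)$. Four details change.

- Tameness holds for all $f$, so boundedness is not needed.
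- The divergence from the null law is $\|A\theta\|_2^2/2$.
- Equation (3) gives $\mathbb E\|A\theta^{(0)}\|_2^2\le n$.
- The total variation in Lemma A.3 is at most $1/\sqrt{2\pi}<2/3$.

We obtain weights whose maximal bias and $\mathbb E\max_vw_v^\top g$ are at most $C\log(en)$ times the minimax risk. Subtract $w_0$ from every weight. This at most doubles the maximal bias, and it ensures $\mathbb E\max_v|w_v^\top g|\le2\,\mathbb E\max_vw_v^\top g$.

By definition of $\hat\theta$, we have $\max_v|w_v^\top A(\hat\theta-\theta)|\le2\max_v|w_v^\top g|$. Its error is therefore at most twice the maximal bias plus $2\max_v|w_v^\top g|$. ∎

### B.2 Proof of Theorem 4.3

Add an index $\circ$ with $Q_\circ=0$ and $L(\circ)=r(\circ)=0$. All maxima below include it. For $b\ge0$ let $h_b(\mu)=\max_\pi\{Q_\pi(\mu)-b\,r(\pi)\}$.

*Step I: The cost of one step.* Let $\hat\pi$ maximize $L-br$. For fixed $\mu$, the two hypotheses give

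$$\mathbb E[Q_{\hat\pi}(\mu)-b\,r(\hat\pi)]\ge\mathbb E\max_\pi\{L(\pi)-b\,r(\pi)\}-2\delta^2\ge h_{b+1}(\mu)-2\delta^2.$$

Average over a prior and condition on $\mathcal D$ to obtain

$$\mathbb Eh_{b+1}(\mu)\le\mathbb Eh_b(\mu^+)+2\delta^2.\tag{6}$$

*Step II: The remaining signal.* Suppose $\|\mu\|\le1$ and $v=Q_\pi(\mu)>0$. The event $\{L(\pi)\le-v/2\}$ has probability at least $1-\delta^2$ under $\mathbb P_{-\mu/2}$. By Lemma A.3 it has probability at least $1/3-\delta^2$ under $\mathbb P_{\mu/2}$. Hence

$$r(\pi)\ge\mathbb E_{\mu/2}[v/2-L(\pi)]\ge v(1/3-\delta^2)-2\delta^2.$$

As $v\le1$, this gives $v\le3r(\pi)+9\delta^2$. So for every $\mu\in\mathcal M$,

$$h_3(\mu)\le9\delta^2+\mathbf 1\{\|\mu\|>1\}.$$

Let $n=\lceil\log_3(T/\delta^2)\rceil$. By (4), (6) and Markov's inequality, every noise-like prior satisfies $\mathbb Eh_{n+3}(\mu)\le(2n+10)\delta^2$.

*Step III: The weights.* Put $\eta=(2n+11)\delta^2$ and $b_\pi=(n+3)r(\pi)$. Lemma A.1 provides weights with

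$$\mathbb E\max_\pi\big\{\tfrac14\xi(w_\pi)+B(Q_\pi,w_\pi)-b_\pi\big\}\le\eta.$$

In particular $B(Q_\pi,w_\pi)\le b_\pi+\eta$ for every index. Subtract $w_\circ$ from all weights. The new weights satisfy

$$B(Q_\pi,w_\pi)\le b_\pi+2\eta,\qquad\mathbb E\max_\pi\{\xi(w_\pi)-4b_\pi\}\le4\eta.$$

By Lemma E.1, each of the two variables $\max_\pi\{\pm N_\pi-8b_\pi\}$ has mean at most $8\eta$. Both are nonnegative because of the index $\circ$. By Markov's inequality, with probability at least $1-\delta$ neither exceeds $16\eta/\delta$. On that event,

$$|\hat Q(\pi)-Q_\pi(\mu)|\le9b_\pi+18\eta/\delta\qquad\text{for all }\pi.\qquad∎$$

## Appendix C. Proof of the entropy formula

Write $S_i=\sum_{l\le i}\varepsilon_l$.

**Lemma C.1 (Chained weights).** For each $i\le m$ there are bounded weights such that, for all $\pi\in\Pi$, all $\mu\in\mathcal M$ and all tame $\zeta$,

$$|D_\pi(\mu)-\langle w_\pi,\mu\rangle|\le5S_i+\varepsilon_i\max(1,2^{-i/2}\|\mu\|),\qquad\mathbb E\max_\pi\zeta(w_\pi)\le8S_i.$$

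*Proof.* For $l\ge1$, let $\pi_l$ be a center of the level-$l$ cover with $d_l(\pi,\pi_l)\le\varepsilon_l$. At level zero use the baseline $\pi_0$. Rescaling gives $d_l\le\sqrt2\,d_{l-1}$, so

$$d_l(\pi_l,\pi_{l-1})\le a_l:=\varepsilon_l+\sqrt2\,\varepsilon_{l-1}.$$

Fix a link $\ell=Q_{\pi_l}-Q_{\pi_{l-1}}$, and write $k=2^l$ and $a=a_l$. If $a=0$, give it weight zero. Otherwise, rescaling gives $\ell(\mu)\le a+a\|\mu\|/\sqrt k$ on $\mathcal M$. Equivalently,

$$\sup_{\mu\in\mathcal M}\ \min_{\|u\|\le a/\sqrt k}\{\ell(\mu)-\langle u,\mu\rangle\}\le a.$$

By Sion's theorem and symmetry, some $u$ has $\|u\|\le a/\sqrt k$ and $B(\ell,u)\le a$.

Set $u$ to zero wherever $|u|>a/k$. The removed part has $L_1(\rho)$ norm at most $k\|u\|^2/a\le a$, so the bias is now at most $2a$. The function $f=ku/a$ satisfies $|f|\le1$ and $\|f\|^2\le k$.

There are at most $2^{2k}$ links at level $l$. Tameness therefore gives

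$$\mathbb E\max_{\text{links}}\zeta(u)\le\frac ak\,(2k\log2+k)\le3a.$$

Let $w_\pi$ be the sum of the weights of the links of $\pi$ up to level $i$. We have $\sum_{l\le i}a_l\le(1+\sqrt2)S_i$. The remainder $|Q_\pi(\mu)-Q_{\pi_i}(\mu)|$ is at most $\varepsilon_i\max(1,2^{-i/2}\|\mu\|)$. Both claims follow. ∎

*Proof of Theorem 5.1.*

*Step I: Upper bound.* Take $i=m$ and $\zeta=\xi$ in Lemma C.1. Since $\|\mu\|^2\le T\le2^m$, we get $\mathsf W\le14S_m$.

*Step II: A localized prior.* Fix $0\le i<j\le m$. Apply Lemma A.1 with $\ell_\pi=D_\pi$, $b=0$ and $\zeta=G$ to the model $\mathcal M_j=\{\mu\in\mathcal M:\|\mu\|^2\le2^j\}$. Call the resulting value $\Psi_j$.

After $j-i$ steps, the prior has second moment at most $2^i$. Lemma C.1 with $\zeta=4\langle\cdot,\mu^{(j-i)}\rangle$ gives $\mathbb Eh(\mu^{(j-i)})\le9S_i$. By (5),

$$\Psi_j\le(j-i)\mathcal L^*+9S_i.$$

*Step III: From weights to a cover.* For any $\Psi'>\Psi_j$ there are weights whose biases over $\mathcal M_j$ are at most $\Psi'$, with $\mathbb E\max_\pi G(w_\pi)\le4\Psi'$.

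By Sudakov's inequality, a maximal subset of these weights with separation $C\Psi'2^{-j/2}$ has at most $2^{2^j}$ elements. Also,

$$d_j(\pi,\pi')\le2\Psi'+2^{j/2}\|w_\pi-w_{\pi'}\|.$$

Hence $\varepsilon_j\le C\Psi_j$, and so

$$\varepsilon_j\le C(j-i)\mathcal L^*+CS_i.\tag{7}$$

Taking $i=0$ and using $\varepsilon_0\le12\mathcal L^*$ proves the lower bound.

*Step IV: One dominant scale.* Under the additional hypothesis, $S_m\le C_{A,\alpha}\,\varepsilon_j$. There is also an integer $s=s(A,\alpha)\ge1$ such that $CS_{j-s}\le\varepsilon_j/2$ whenever $j\ge s$. In that case use (7) with $i=j-s$. If $j<s$, use the lower bound just proved. ∎

*Proof of Remark 5.2.* Let $h$ be the supremum over the infinite class. Applied to any finite subclass, Lemma A.1 still bounds its value by $\mathbb Eh(\mu^{(0)})$. Our bounds on $\mathbb Eh$ do not use finiteness, provided the covering radii are enlarged arbitrarily slightly.

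Step III therefore bounds the packing numbers of every finite subclass, and hence the covering numbers of $\Pi$. This proves Theorem 5.1.

In particular, $\Pi$ has a finite $d_m$-net of radius $C\log(eT)\mathcal L^*$. Apply Appendix B.1 to this net, keeping $h$ as the supremum over $\Pi$. Then give each policy the weight of its nearest net point. This adds at most the net radius to each bias, which proves Theorem 4.1. ∎

## Appendix D. Proof of Theorem 4.4

*Step I: Construction.* Let $H$ be the largest integer with $2H^{5H+1}\le T$, so that $H\asymp\log T/\log\log T$. Put $k_j=2H^{5j}$ for $0\le j\le H$.

A *node* of length $j$ is a sequence $(s_1,\dots,s_j)$ with $s_l\in\{\pm1\}^{k_l}$. A context consists of a uniform stratum $j\in\{1,\dots,H\}$ and a vector $x_u$ for each node $u$ of length $j-1$. These vectors are independent and uniform over the $2k_j$ signed coordinate vectors of $\mathbb R^{k_j}$.

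The actions are $-1$, $0$ and $1$. In stratum $j$, each of $\pm1$ is logged with probability $Hk_j/(2T)$. Call a record *active* if its action is nonzero.

Each node $v=(s_1,\dots,s_H)$ defines a policy. In stratum $j$ it plays

$$\pi_v(x)=s_j^\top x_{v_{<j}}\in\{\pm1\},\qquad v_{<j}=(s_1,\dots,s_{j-1}).$$

A node $u$ of length $j-1$ divides the active records of stratum $j$ into $k_j$ *cells*, according to which coordinate of $x_u$ is nonzero. A record falls in any given cell with probability $1/T$.

*Step II: Weighting fails.* Define a random node $J$ recursively. Its $j$-th block is the coordinatewise sign of

$$\sum_{t\text{ in stratum }j}\sigma_tA_t\,(X_t)_{J_{<j}},$$

with zeros resolved by independent fair coins.

Given $Z_{1:T}$, the event $\{J=v\}$ prescribes majorities on disjoint cells. Its probability is thus $2^{-(k_1+\dots+k_H)}$. So $J$ is uniform and independent of $Z_{1:T}$.

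For a record in a cell of size $N$, exchangeability gives

$$\mathbb E[\sigma_t\mid Z_{1:T},J=v]=\beta(N)\,A_t\,\pi_v(X_t),\qquad\beta(N)=\frac{\mathbb E|\sigma_1+\dots+\sigma_N|}{N}\in\Big[\frac1N,1\Big].$$

For an inactive record this conditional mean is zero. Given an active $Z_t$, we have $N-1\sim\mathrm{Bin}(T-1,1/T)$. By Jensen's inequality, $\bar\beta=\mathbb E\beta(N)$ lies in $[1/2,1]$. Therefore

$$\mathbb E[\xi(w)\mid J=v]=\langle w,\mu_v\rangle,\qquad\text{where }\mu_v(x,a)=\bar\beta\,a\,\pi_v(x).$$

Here $Q_{\pi_v}(\mu_v)=\bar\beta$ and $\mathbb E\mu_J=0$. For any weights it follows that

$$\tfrac12\le\mathbb ED_{\pi_J}(\mu_J)\le\max_\pi B(D_\pi,w_\pi)+\mathbb E\max_\pi\xi(w_\pi).$$

Thus $\mathsf W\ge1/2$.

The same inequality holds with $Q$ in place of $D$. The worst-case error of a weighting estimator bounds its bias. Under $\mathbb P_0$ it also bounds $\mathbb E\max_\pi\xi(w_\pi)$. That error is therefore at least $1/4$.

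*Step III: Few nodes matter.* Fix any instance. For $a=\pm1$ write $\mu(x,a)=\theta_0(x)+a\,\theta(x)$. For a node $u$ of length $j-1$ define

$$a_u=\mathbb E[\theta(X)X_u\mid\text{stratum }j],\qquad E_u=k_j\|a_u\|_2^2,\qquad V(u,s)=s^\top a_u.$$

Then

$$Q_{\pi_v}(\mu)=\mathbb E\theta_0(X)+\frac1H\sum_{j=1}^HV(v_{<j},s_j),\qquad|V(u,s)|\le\sqrt{E_u}.$$

The coordinates of the vectors $\sqrt{k_j}\,X_u$ are orthonormal in stratum $j$. By Bessel's inequality, the $E_u$ sum to at most one over the nodes of each length.

*Step IV: Finding those nodes.* Except with probability $\sum_je^{-k_j/8}\le1/H$, every stratum $j$ has at least $k_j/2$ active records. Condition on the strata and on which records are active. Keep the first $k_j/2$ active records of stratum $j$.

Fix $u$ of length $j-1$. Give each kept record a score, namely the entry of $A_tY_t(X_t)_u$ in its cell. In each cell, multiply the first two scores, using zero if there are fewer than two. Let $U_u$ be the average of these products over the $k_j$ cells.

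A score in cell $i$ has mean $k_ja_{u,i}$. Hence $\mathbb EU_u=p_jE_u$, where

$$p_j=\mathbb P\big(\mathrm{Bin}(k_j/2,1/k_j)\ge2\big)\ge1/32.$$

Changing one record changes $U_u$ by at most $4/k_j$. McDiarmid's inequality gives

$$\mathbb P\big(|U_u/p_j-E_u|>H^{-2}\big)\le2\exp(-Hk_{j-1}/4096).$$

There are at most $e^{2k_{j-1}}$ nodes of length $j-1$. For large $H$, all these estimates are therefore accurate to $H^{-2}$, except with probability $1/H$.

*Flag* $u$ if $U_u/p_j\ge2H^{-2}$. When the estimates are accurate, at most $H^2$ nodes of each length are flagged, and every unflagged node has $E_u\le3H^{-2}$.

*Step V: Estimation.* *Mark* every nonempty prefix of a flagged node, including the node itself. For a marked node $(u,s)$ of length $j$, estimate $V(u,s)$ by the mean of $A_tY_t\,s^\top(X_t)_u$ over the kept records of stratum $j$. For an unmarked node, use zero.

The marks of length $j$ depend only on strata above $j$, so they are independent of stratum $j$. When the estimates from those strata are accurate, there are at most $H^3$ such marks. By Hoeffding's inequality, all marked values are then accurate to $1/H$, except with total probability $2H^4e^{-H^3/2}\le1/H$.

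Now fix $v$. Its marked prefixes form an initial segment, and each contributes error at most $1/H$. Its first unmarked prefix contributes at most $1$. Every later prefix has an unflagged parent and contributes at most $\sqrt3/H$. The average of these $H$ errors is at most $3/H$, simultaneously for all $v$.

Finally, estimate $\mathbb E\theta_0(X)$ by averaging the stratum means of the kept rewards. Its expected error is at most $1/H$. Clip all value estimates to $[-1,1]$, and output zero if some stratum has too few records. Then

$$\mathbb E\max_\pi|\hat Q(\pi)-Q_\pi(\mu)|\le C/H.$$

Maximizing $\hat Q$ gives $\mathcal L^*\le2C/H$. ∎

## Appendix E. Auxiliary lemmas

**Lemma E.1 (Symmetrization).** Let $N_\pi=\sum_tw_\pi(Z_t)Y_t-\langle w_\pi,\mu\rangle$. For any constants $a_\pi$ and either choice of sign,

$$\mathbb E\max_\pi\{\pm N_\pi+a_\pi\}\le\mathbb E\max_\pi\{2\xi(w_\pi)+a_\pi\}.$$

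*Proof.* Introduce an independent copy of the data and random signs, and split $a_\pi$ equally between the two copies. This bounds the left side by $\mathbb E\max_\pi\{2\sum_t\sigma_tY_tw_\pi(Z_t)+a_\pi\}$. The expectation over the signs is convex and even in each $Y_t\in[-1,1]$. It is therefore largest when every $Y_t=1$. ∎

We also use the following standard results. The first is from Sion (1958). The others can be found in Boucheron, Lugosi and Massart (2013).

- **Minimax theorem.** Let $F$ be lower semicontinuous and convex in one variable, and upper semicontinuous and concave in the other. If both domains are convex and one is compact, then $\inf\sup F=\sup\inf F$, and the outer optimum over the compact domain is attained.
- **Donsker–Varadhan inequality.** $\mathbb E_{\nu'}f\le\mathrm{KL}(\nu'\|\nu)+\log\mathbb E_\nu e^f$.
- **Sudakov's inequality.** If $w_1,\dots,w_M$ have pairwise distances at least $u$, then $\mathbb E\max_iG(w_i)\ge cu\sqrt{\log M}$.
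- **McDiarmid's inequality.** If changing any one of $n$ independent variables changes $U$ by at most $b$, then $\mathbb P(|U-\mathbb EU|\ge s)\le2e^{-2s^2/(nb^2)}$. Hoeffding's inequality is the case of a sample mean.
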